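# Exact Minimax Excess Risk of Two-Layer ReLU Neural Networks in Teacher-Student Settings and its Attainment in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained neural networks are known to beat kernel methods in teacher-student regression, but the existing guarantees are far from statistically optimal. For a ReLU teacher of width $m$ in dimension $d$, Akiyama and Suzuki (2022) bounded the excess risk of an equally wide student, trained in two phases, by $O(\tilde\sigma^2\sigma_{\min}^{-4}m^5\log n/n)$. Here $\tilde\sigma$ can be exponential in $m$, and the sample size $n$ and the running time are exponential in $m$ and $d$. We improve the bound to $(1+\epsilon)v^2md/n$, where $v^2$ is the noise variance, and show that it is minimax optimal under Gaussian noise, including the constant. Their algorithm attains it from polynomially many samples, even for separated teachers with $m>d$. On their teacher class, a new first phase attains it in fully polynomial time. When $d\ge\mathrm{poly}(m)$, this takes only $md(1+dv^2)$ samples, up to logarithms and powers of $1/\sigma_{\min}$ and $1/\epsilon$.

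## 1 Introduction

A theory of deep learning should explain how efficiently a trained network uses its data. The teacher-student setting makes this question precise, since the true function is itself a network. For a two-layer teacher with $md$ parameters, the asymptotics of regular parametric models suggest an excess risk of $v^2md/n$ [2]. Information-theoretic bounds give this order up to logarithms [14]. Neither argument shows that a training algorithm attains it. Indeed, the empirical loss of a ReLU network is non-smooth, and even the population loss has spurious local minima [20].

The known algorithmic guarantees are much weaker. Zhong et al. [27] combined a tensor initialization with local strong convexity. Zhang et al. [25] extended this to the empirical ReLU loss with positive output weights. Their basin has radius at most of order $m^{-2}$, their sample size is at least of order $m^9d$, and their squared parameter error bound is at least of order $m^5d\log n/n$. All three also involve $\tilde\sigma=\prod_j(\sigma_j/\sigma_m)$, where $\sigma_j$ are the singular values of the teacher's first layer. This factor can be $2^{m-1}$ at condition number $2$.

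Akiyama and Suzuki [1] allowed both signs and replaced the tensor step by gradient Langevin dynamics. Their main theorem gives
$$\|\hat f-f^\circ\|^2_{L_2(P_X)}\lesssim \tilde\sigma^2\sigma_{\min}^{-4}m^5\,\frac{\log n}{n},\tag{1}$$
which is faster in $n$ than any linear estimator. It requires $n$ and the number of iterations to be exponential in $m$ and $d$.

In this paper we work in their model, with a student exactly as wide as the teacher. Our contributions are as follows.

- We replace (1) by $(1+\epsilon)v^2md/n$ and prove a matching lower bound for all estimators. No logarithm or condition number remains in the risk.
- We give a first phase that runs in fully polynomial time. For well-conditioned teachers with $d\ge\mathrm{poly}(m)$ and $v^2=O(1/d)$, the whole method needs only $\tilde O(md)$ samples, the number of parameters.
- We show that the algorithm of [1] attains the same risk from polynomially many samples, without requiring linearly independent neurons.
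- We determine the rate of linear estimators, which is $n^{-3/(d+2)}$.

To our knowledge, the minimax constant was not previously known to be attainable in polynomial time for multi-neuron ReLU teachers.

**Other related work: efficient learning of shallow networks.** Moment-based methods learn non-degenerate networks in polynomial time [3, 10]. Recent algorithms dispense with conditioning assumptions for positive output weights [9, 26], and few negative weights are treated in [30]. These works aim at polynomial complexity rather than the exact risk. Gradient methods have also been analyzed for one neuron [21], two neurons [15], fine-tuning [7] and over-parameterized students [28, 29].

### 1.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letters $C,c>0$ denote absolute constants that may change from line to line, also in exponents. The absolute constant $C_0$ is sufficiently large.

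## 2 Problem settings

We observe $y_i=f^\circ(x_i)+\xi_i$ for $i=1,\dots,n$. The inputs are i.i.d. from the uniform distribution $P_X$ on $\mathbb S^{d-1}$, with $d\ge2$. The noises are i.i.d. and independent of the inputs, with mean $0$, variance $v^2\ge0$ and sub-Gaussian norm at most $Kv$, where $K\ge1$. This covers Gaussian noise and the bounded noise of [1]. The excess risk of $\hat f$ is $\|\hat f-f^\circ\|_{L_2(P_X)}^2$.

### 2.1 Model of true functions

Let $\sigma(t)=\max\{t,0\}$, with $\sigma'(0)=0$, and let $f_{a,W}(x)=\sum_{j=1}^ma_j\sigma(\langle w_j,x\rangle)$, where $W=(w_1\cdots w_m)$. The teacher is $f^\circ=f_{a^\circ,W^\circ}$. For $\gamma=\sigma_{\min}\in(0,1]$, the class of [1] is
$$\mathcal F_\gamma=\{f_{a,W}: a\in\{\pm1\}^m,\ \|W\|_2\le1,\ \sigma_m(W)\ge\gamma\},\qquad m\le d.$$
We also consider the class $\mathcal S_\gamma\supset\mathcal F_\gamma$ of *separated* teachers, for which $a\in\{\pm1\}^m$ and
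$$\|w_j\|\le1,\qquad \sin\angle(w_i,w_j)\ge\gamma\ \ (i\ne j),\qquad \Big\|\sum_{j\in S}a_jw_j\Big\|\ge\gamma\ \ (S\neq\emptyset).$$
The last condition ensures identifiability: if such a sum vanishes, reversing those $w_j$ leaves the function unchanged. For a small fixed $\gamma$, this class allows widths exponential in $d$.

Throughout, $\epsilon,\delta\in(0,1/2]$, and
$$\chi=\frac{\gamma}{\log(4md)},\qquad \Lambda=\frac{K\log(n/\delta)}{\epsilon\gamma},\qquad r_0=c_0\chi^{22},$$
where $c_0$ is a small absolute constant. We have not optimized any exponent. A student is *close* if, after permuting its neurons, $a=a^\circ$ and $\|W-W^\circ\|_F\le r_0$.

## 3 Estimators

### 3.1 Linear estimators

A linear estimator has the form $\hat f(x)=\sum_iy_i\varphi_i(x_1,\dots,x_n,x)$. Kernel ridge regression with any kernel is an example. We write $R_{\rm lin}(\mathcal F_\gamma)$ for the minimax expected excess risk among these estimators.

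### 3.2 Student networks trained by two-phase gradient descent

Let $\hat{\mathcal R}(a,W)=\frac1{2n}\sum_i(y_i-f_{a,W}(x_i))^2$. Phase I looks for a close student, and we consider two versions of it.

**Phase I-L: gradient Langevin dynamics.** This is the first phase of [1] with clipping level $2$. Let $\bar\Theta=(\bar a,\bar W)$ be obtained from $\Theta=(a,W)$ by applying $t\mapsto2\tanh(t|t|/4)$ entrywise. Starting from $\Theta\sim N(0,I)$, iterate
$$\Theta\leftarrow\Theta-\eta^{(1)}\nabla_\Theta\big(\hat{\mathcal R}(\bar\Theta)+\lambda\|\Theta\|^2\big)+\sqrt{2\eta^{(1)}/\beta}\;\zeta,$$
with a new standard Gaussian $\zeta$ at each step. The output has signs $\operatorname{sign}(\bar a_j)$ and weights $|\bar a_j|\bar w_j$.

**Phase I-P: preconditioned gradient iteration with noisy neurons.** Multiply each pair $(x_i,y_i)$ by an independent copy $\rho_i$ of the length of a standard Gaussian vector in $\mathbb R^d$. This gives $z_i\sim N(0,I_d)$ and $\tilde y_i=f^\circ(z_i)+\rho_i\xi_i$. Split the data into $2\lceil\log_2n\rceil$ equal batches, and write avg for a batch average. Put $M(f_{a,W})=\sum_ja_jw_jw_j^\top/\|w_j\|$.

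> **Algorithm 1.** Start from $f=0$, with $M(0)=0$. Perform $\lceil\log_2n\rceil$ rounds, each on two unused batches.
>
> 1. On the first batch, let $r_i=\tilde y_i-f(z_i)$, $\bar r=\operatorname{avg}r_i$ and
> $$\hat M=M(f)+\sqrt{2\pi}\operatorname{avg}[(r_i-\bar r)(z_iz_i^\top-I)].$$
> Let $V$ be spanned by the $m$ eigenvectors of $\hat M$ with the largest absolute eigenvalues, and let $P$ project onto $V$.
> 2. On the second batch, replace $z_i$ by $Pz_i\in V\cong\mathbb R^m$ and draw $\zeta_i\sim N(0,1)$. Set
> $$\hat A=\sqrt{2\pi}\operatorname{avg}[\tilde y_i(z_iz_i^\top-I)],\qquad\hat\ell=2\operatorname{avg}[\tilde y_iz_i],$$
> $$\hat g(\theta)=\pi\operatorname{avg}\Big[\tilde y_i\,\big|\langle\theta,z_i\rangle+\sqrt{1-\|\theta\|^2}\,\zeta_i\big|\Big].$$
> 3. For $j=1,\dots,m$, draw $\theta$ uniformly from the sphere of radius $1/2$ in $V\cap\{\hat u_1,\dots,\hat u_{j-1}\}^\perp$. Repeat $\lceil Cm^5\gamma^{-3}\log n\rceil$ times
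> $$\theta\leftarrow \frac{\hat A^{-1}\nabla\hat g(\theta)}{2\|\hat A^{-1}\nabla\hat g(\theta)\|}.$$
> Put $\hat u_j=\nabla\hat g(\theta)/\|\nabla\hat g(\theta)\|$ and $a_j=\operatorname{sign}\langle\theta,\hat u_j\rangle$. After the last $j$, solve $\hat\ell=\sum_jb_j\hat u_j$ and put $w_j=a_jb_j\hat u_j$.
> 4. Run step 3 independently an odd number, about $C\log(n/\delta)$, of times. Let $f$ be the output whose median distance to all outputs is smallest. Distance means Euclidean distance between pairs $(a,W)$, minimized over permutations of neurons.

The noisy pre-activation in $\hat g$ has variance one for every $\theta$. Hence $\nabla\hat g$ estimates, up to a scalar, the gradient of the population square loss of a symmetric pair of noisy ReLU neurons.

**Phase II: vanilla gradient descent.** As in [1], fix $a$ and use all the original data to iterate
$$W^{(k+1)}=W^{(k)}-\frac d{10m}\nabla_W\hat{\mathcal R}(a,W^{(k)}).$$
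We denote the $k$-th student by $\hat f_k$.

**Remark 1.** Reducing the dimension through a second moment follows [27]. Step 3 adapts the pseudo-Euclidean iteration of [24] and the gradient iteration of [5] to ReLU networks. Step 1 resembles singular value projection [13]. Estimating the subspace from residuals rather than labels is what brings the coefficient of $d$ in the sample size down to $m$.

## 4 Excess risk analysis and its comparison

### 4.1 Minimax lower bounds

We begin with a bound that holds for every estimator, in a neighborhood of every separated teacher.

**Theorem 1.** *Let the noise be $N(0,v^2)$ with $v>0$, let $f^\circ\in\mathcal S_\gamma$, and let $n\ge(\epsilon\chi)^{-C_0}md^2v^2$. Then*
$$\inf_{\hat f}\ \sup_{\|W-W^\circ\|_F\le r_0}\mathbb E_W\|\hat f-f_{a^\circ,W}\|^2_{L_2(P_X)}\ge(1-\epsilon)\frac{v^2md}n.$$

For $\gamma\le1/2$, the ball around $W^\circ=\frac34(e_1\cdots e_m)$ lies in $\mathcal F_\gamma$. The bound therefore applies to the minimax risk of that class. Linear estimators are much slower.

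**Proposition 1.** *For fixed $m\le d$, $\gamma$ and $v>0$, we have $R_{\rm lin}(\mathcal F_\gamma)\asymp n^{-3/(d+2)}$.*

The lower bound stated in [1] has exponent $(d+2)/(2d+2)$. Proposition 1 strengthens it for $d\ge3$ and corrects it for $d=2$. Parhi and Nowak [17] proved the analogous lower bound for a variation-norm ball on a Euclidean domain. Both proofs of this subsection are in Appendix A.

### 4.2 Excess risk of the neural networks

**Convergence in phase I.** Both versions find a close student. The proofs are in Appendix C.

**Proposition 2.** *Let $f^\circ\in\mathcal F_\gamma$ and $n\ge\Lambda^{C_0}(md+m^{C_0})(1+dv^2)$. Phase I-P returns a close student with probability at least $1-\delta$. It uses $\mathrm{poly}(n,m,d,1/\gamma,\log(1/\delta))$ real-arithmetic operations.*

**Proposition 3.** *Let $f^\circ\in\mathcal S_\gamma$ and $n\ge\Lambda^{C_0}m^4d^2(1+v^2)$. With the parameters of Appendix C.2, phase I-L returns a close student with probability at least $1-\delta$. It uses $\exp(\mathrm{poly}(m,d,1/\gamma,v,\log(1/\delta)))$ iterations, independently of $n$.*

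**Convergence in phase II and excess risk of the student network.** From a close student, gradient descent approaches the least squares fit in the tangent space at the teacher. This space has dimension $md$.

**Proposition 4.** *Let $f^\circ\in\mathcal S_\gamma$ and $n\ge\Lambda^{C_0}md(1+dv^2)$. With probability at least $1-\delta$, for all close initial students and all $k\ge C_0m\chi^{-8}\log n$,*
$$\Big|\,\|\hat f_k-f^\circ\|_{L_2(P_X)}-v\sqrt{\tfrac{md}n}\,\Big|\le\epsilon v\sqrt{\tfrac{md}n}+CK^2v\sqrt{\tfrac{\log(1/\delta)}n}+e^{-c\chi^8k/m}.\tag2$$

Combining the two phases gives our main result.

**Theorem 2.** *Suppose that one of the following holds.*

*(P) We use phase I-P, $f^\circ\in\mathcal F_\gamma$, and $n\ge\Lambda^{C_0}(md+m^{C_0})(1+dv^2)$.*

*(L) We use phase I-L, $f^\circ\in\mathcal S_\gamma$, and $n\ge\Lambda^{C_0}m^4d^2(1+v^2)$.*

*Then, with probability at least $1-\delta$, (2) holds for all $k\ge C_0m\chi^{-8}\log n$. Moreover, let $k=\lceil C_0m\chi^{-8}\log(n/\delta)\rceil$, and let $\hat f$ be $\hat f_k$ with its values truncated to $[-m,m]$. Then*
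$$\mathbb E\|\hat f-f^\circ\|^2_{L_2(P_X)}\le(1+\epsilon)\frac{v^2md}n+5m^2\delta.\tag3$$
*In case (P), computing $\hat f$ takes time $\mathrm{poly}(n,m,d,1/\gamma,\log(1/\delta))$.*

The proofs are in Appendix D. Since $\delta$ enters the sample size only logarithmically, the last term of (3) can be made negligible. Thus (3) matches Theorem 1, including the constant. The factor $d$ is absent from (1) only because $\log n\gtrsim d$ under its hypotheses.

When $v=0$ and $d\ge m^{C_0}$, case (P) converges linearly to the teacher from $\Lambda^Cmd$ samples. Fewer than $md$ samples cannot identify it, because the labels are almost surely linear in $W$ near $W^\circ$.

**Remark 2.** Phase I-P uses a spectral step and a preconditioner. We do not show that Langevin dynamics itself runs in polynomial time. Nor do we claim that the term $m^{C_0}$ or the factor $1+dv^2$ in the sample size is optimal.

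## 5 Conclusion

A student as narrow as its ReLU teacher can be trained in polynomial time to the exact minimax excess risk $v^2md/n$, whereas linear estimators converge at the rate $n^{-3/(d+2)}$. The conditioning of the teacher affects the sample size and training time needed to reach this risk, but not its leading term. It remains open whether $\tilde O(md)$ samples suffice in polynomial time when $m$ is proportional to $d$.

---

**Notation for the appendices.** Let $Z\sim N(0,I_d)$, $X=\sqrt d\,x$ and $s=v\sqrt d$. For a positively 1-homogeneous function $g$, put
$$\|g\|_*^2=\mathbb Eg(Z)^2=\mathbb Eg(X)^2=d\,\|g\|^2_{L_2(P_X)},$$
and let $\operatorname{sd}(g)$ be the standard deviation of $g(Z)$.

Write $u_j=w_j^\circ/\|w_j^\circ\|$, $f_W=f_{a^\circ,W}$ and $H=W-W^\circ=(h_1\cdots h_m)$. We also view $H$ as a vector in $\mathbb R^{md}$. Define
$$\phi_W(x)=\big(a_j^\circ1\{\langle w_j,x\rangle>0\}x\big)_{j\le m},\qquad\phi=\phi_{W^\circ},\qquad\Sigma=\mathbb E\,\phi(X)\phi(X)^\top.$$
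Then $f_W-f^\circ=\int_0^1\langle\phi_{W^\circ+tH},H\rangle\,dt$. Let $J_W$ be the matrix with rows $n^{-1/2}\phi_W(X_i)^\top$, let $J=J_{W^\circ}$, and let $\mathbf e=\sqrt{d/n}\,(\xi_i)_{i\le n}$. Finally, put $\tau=r_0/(4\sqrt m)$.

"With high probability" means with failure probability at most $\delta/n$. Each proof uses $O(\log n)$ such events. The standard tools (T1)–(T7) are stated in Appendix E.

## A Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* We use $\mu$, $\omega(r)$ and inequality (7) from Appendix B. Take $r=c\epsilon^4\chi^{22}\le r_0$, so that $\omega=\omega(r)\le\epsilon/10$. Give the coordinates of $\vartheta=\Sigma^{1/2}H$ independent priors with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$, where $b=r\sqrt{\mu/(md)}$. Then $\|H\|_F\le r$, and each coordinate has prior information $\pi^2/b^2$.

Define $\psi(\vartheta)=\Sigma^{-1/2}\mathbb E[\phi(X)(f_W-f^\circ)(X)]$. Define $\hat\psi$ in the same way from the homogeneous extension of $\hat f$. Bessel's inequality gives $\|\hat f-f_W\|_*\ge\|\hat\psi-\psi(\vartheta)\|$.

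By (7), the Jacobian of $\psi$ is within $\omega$ of $I$ in operator norm. Also by (7), the Fisher information of the sample satisfies
$$\frac n{s^2}\Sigma^{-1/2}\,\mathbb E[\phi_W(X)\phi_W(X)^\top]\,\Sigma^{-1/2}\preceq\frac n{s^2}(1+\omega)^2I.$$
So (T7) bounds the Bayes risk by
$$\mathbb E\|\hat f-f_W\|_*^2\ge\frac{s^2md}n\cdot\frac{(1-\omega)^2}{(1+\omega)^2+\pi^2mds^2/(n\mu r^2)}\ge(1-\epsilon)\frac{s^2md}n.$$
Divide by $d$. ∎

*Proof of Proposition 1.* Constants here may depend on $m,d,v$. The spherical harmonics of degree $k\ge1$ span a space of dimension $N_k\asymp k^{d-2}$. By [4, Appendix D.2], the degree-$k$ component of a unit ReLU neuron has squared norm $E_k\asymp k^{-4}$ for even $k\ge2$, and it vanishes for odd $k\ge3$.

For the upper bound, estimate the coefficient of each orthonormal harmonic $Y$ of degree at most $L$ by $n^{-1}\sum_iy_iY(x_i)$. The risk is $O(L^{d-1}/n+L^{-3})$. Take $L\asymp n^{1/(d+2)}$.

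For the lower bound, we argue as for Gaussian process learning curves [16]. Let $f_O(x)=\sum_{j\le m}\sigma((Ox)_j)\in\mathcal F_\gamma$, where $O$ is a uniformly random orthogonal matrix. If $4\mid k$, the normalized Gegenbauer polynomial satisfies $P_k(0)>0$. The degree-$k$ component of $f_O$ then has squared norm $E_k(m+m(m-1)P_k(0))\ge E_k$.

By Schur orthogonality, for a unit harmonic $Y$ of such a degree,
$$\lambda_k:=\mathbb E_O\langle f_O,Y\rangle^2\gtrsim k^{-d-2},\qquad\mathbb E_O[f_O(x)\langle f_O,Y\rangle]=\lambda_kY(x).$$
Condition on the inputs. A linear estimator estimates $\langle f_O,Y\rangle$ by $\sum_i\psi_iy_i$ with fixed numbers $\psi_i$. By Cauchy–Schwarz and then minimization over $\psi$, its mean squared error is at least
$$\lambda_k\Big(\sum_i\psi_iY(x_i)-1\Big)^2+v^2\|\psi\|^2\ge\Big(\lambda_k^{-1}+v^{-2}\sum_iY(x_i)^2\Big)^{-1}.$$
By Jensen's inequality, the expectation of the right side is at least $(\lambda_k^{-1}+n/v^2)^{-1}$. This is $\gtrsim1/n$ for $k\le L$. Summing over these $\asymp L^{d-1}$ harmonics gives the claim. ∎

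## B Explicit form of the risk and its linearization

We use the Hermite form of the square loss [10] and the near-orthogonality of high tensor powers of separated directions, as in [3, 29]. For unit vectors $u,u'$ with inner product $t$,
$$\mathbb E|\langle u,Z\rangle\langle u',Z\rangle|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{k\text{ even}}\alpha_k^2t^k,\tag4$$
where $\alpha_k$ are the Hermite coefficients of the absolute value. Differentiating twice shows that $\alpha_k^2\asymp k^{-5/2}$ for even $k\ge2$.

Put $T_k(w)=\|w\|^{1-k}w^{\otimes k}$ and $T_k(0)=0$. Since $\sigma(t)=(t+|t|)/2$,
$$\Big\|\sum_jb_j\sigma(\langle w_j,\cdot\rangle)\Big\|_*^2=\frac14\Big\|\sum_jb_jw_j\Big\|^2+\frac14\sum_{k\text{ even}}\alpha_k^2\Big\|\sum_jb_jT_k(w_j)\Big\|_F^2.\tag5$$
Each term is the squared norm of one Hermite component, and the term $k=0$ is the squared mean.

At nonzero weights we may differentiate each component in $L_2$. Thus (5) also gives $\|\langle\phi_W,H\rangle\|_*^2$, on taking $b=a^\circ$ and replacing $w_j$ by $h_j$ and $T_k(w_j)$ by $T_k'(w_j)h_j$. With $u=w/\|w\|$ and $h^\perp=h-\langle h,u\rangle u$,
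$$T_k'(w)h=\langle h,u\rangle u^{\otimes k}+\sum_{i=1}^ku^{\otimes(i-1)}\otimes h^\perp\otimes u^{\otimes(k-i)}.\tag6$$

**Lemma 1.** *(a) If $f^\circ\in\mathcal S_\gamma$, then $\Sigma\succeq2\mu I$, where $\mu=c\chi^8$.*

*(b) If $f^\circ\in\mathcal F_\gamma$ and $\|H\|_2\le\gamma/2$, then $\operatorname{sd}(f_W-f^\circ)\le C\chi^{-2}\sqrt m\,\|H\|_2$.*

*Proof.* Consider any weights whose pairwise angles have sines at least $\gamma/3$. The terms of (6) are orthogonal, so $\|h\|^2\le\|T'_k(w)h\|_F^2\le k\|h\|^2$. For $i\ne j$,
$$|\langle T_k'(w_i)h_i,T_k'(w_j)h_j\rangle|\le(k+1)^2e^{-(k-2)\gamma^2/18}\|h_i\|\|h_j\|.$$
There is an even $k_0\le C\chi^{-3}$ such that this coefficient is at most $1/(2m)$ for all $k\ge k_0$. For those $k$,
$$\tfrac12\|H\|_F^2\le\Big\|\sum_ja_j^\circ T_k'(w_j)h_j\Big\|_F^2\le2k\|H\|_F^2.$$
Keeping only the term $k_0$ gives $\Sigma\succeq\alpha_{k_0}^2I/8$, which proves (a).

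For (b), every matrix $W'$ on the segment from $W^\circ$ to $W$ has singular values in $[\gamma/2,3/2]$. So the sines are at least $\gamma/3$, and the matrix of normalized columns $u_j'$ has operator norm at most $3/\gamma$.

For $k\ge2$, each of the $k+1$ terms of (6), summed over $j$, has the form $\sum_ju_j'\otimes A_j$ with $\|A_j\|_F\le\|h_j\|$, up to the order of factors. Its norm is therefore at most $3\|H\|_F/\gamma$. Using this bound for $k<k_0$ gives
$$\operatorname{sd}(\langle\phi_{W'},H\rangle)^2\le m\|H\|_2^2+C\Big(\gamma^{-2}\sum_{2\le k<k_0}k^{-1/2}+\sum_{k\ge k_0}k^{-3/2}\Big)\|H\|_F^2\le C\chi^{-4}m\|H\|_2^2.$$
Take square roots and integrate along the segment. ∎

**Lemma 2.** *There is $\varepsilon_*\ge\chi^C/\sqrt m$, depending only on $m,d,\gamma$, with the following property. If $f^\circ\in\mathcal S_\gamma$, then every student with $a\in\{\pm1\}^m$, $\max_j\|w_j\|\le4\sqrt d$ and $\|f_{a,W}-f^\circ\|_*\le\varepsilon_*$ is close.*

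*Proof.* Choose an even $k\le C\chi^{-3}$ with $25m^2d\,e^{-k\gamma^2/18}\le\tau^2$, and put $\varepsilon_*=|\alpha_k|\tau/2$. By (5), the tensor $D=\sum_ja_jT_k(w_j)-\sum_ja_j^\circ T_k(w_j^\circ)$ has norm at most $\tau$.

We measure angles between lines and use $\cos(\gamma/3)\le e^{-\gamma^2/18}$. If no student line were within $\gamma/3$ of $u_j$, we would have $|\langle D,u_j^{\otimes k}\rangle|\ge\gamma-\tau^2>\tau$, which is impossible. These $m$ neighborhoods are at least $\gamma/3$ apart, so each contains exactly one student line. Number the student neurons accordingly.

Put $D_j=a_jT_k(w_j)-a_j^\circ T_k(w_j^\circ)$. For $i\ne j$ we have $|\langle D_i,D_j\rangle|\le25d\,e^{-k\gamma^2/18}$. Hence $\sum_j\|D_j\|_F^2\le2\tau^2$.

Since $k$ is even, $a_j\ne a_j^\circ$ would give $\|D_j\|_F\ge\gamma$. So $a=a^\circ$. Expanding the square now gives $\|D_j\|_F\ge\min_\pm\|w_j\mp w_j^\circ\|$. Thus $w_j=\pm w_j^\circ+h_j'$ with $\sum_j\|h_j'\|^2\le2\tau^2$.

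Let $S$ be the set of indices with a minus sign. The first term of (5) yields $2\|\sum_{j\in S}a_j^\circ w_j^\circ\|\le2\varepsilon_*+\sqrt{2m}\,\tau<2\gamma$. Hence $S=\emptyset$. ∎

The next lemma is the reason why the basin does not shrink polynomially with $m$.

**Lemma 3.** *Let $f^\circ\in\mathcal S_\gamma$, $0<r\le1/4$ and $n\ge Cm(d+\log(n/\delta))/r$. With high probability, $\|J_W-J\|_2^2\le C\chi^{-3}\sqrt r$ for all $W$ with $\|H\|_F\le r$.*

*Proof.* Put $q=\lceil rn/m\rceil$ and $L^2=C\log(em/r)$. Apply (T4) to each of the at most $(em/r)^{2q}$ sets of $2q$ samples. With high probability,
$$\sum_{i\in I}\langle u,X_i\rangle^2\le qL^2\quad\text{for all unit vectors }u\text{ and all }|I|\le2q.$$
In particular, $B(h)=\{i:|\langle h,X_i\rangle|>L\|h\|\}$ has fewer than $q$ elements for every $h$.

Consider slabs $S_j=\{|\langle u_j,\cdot\rangle|\le t_j\}$. For $j\neq l$,
$$\Pr(X\in S_j)\le Ct_j,\qquad\Pr(X\in S_j\cap S_l)\le Ct_jt_l/\gamma.$$
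For $Z$ these are density bounds. They pass to $X$ because $\|Z\|$ is independent of the direction of $Z$ and is at most $2\sqrt d$ with probability at least $3/4$.

As the widths vary, these sets cut at most $m^2(2n+1)^2$ subsets from $2n$ points. By (T2), with high probability the empirical measure obeys the same bounds for all widths, with an extra term $Cr/m$.

Now fix $H$ and a direction $G=(g_1\cdots g_m)$ with $\|G\|_F=1$. Put $t_j=L\|h_j\|/\gamma$ and $I_j=B(h_j)\cup B(g_j)$. If neuron $j$ changes its activation at $X_i$, then $|\langle w_j^\circ,X_i\rangle|\le|\langle h_j,X_i\rangle|$. So either $i\in I_j$ or $X_i\in S_j$, and
$$|\langle\phi_W(X_i)-\phi(X_i),G\rangle|\le L\sum_j\|g_j\|1_{S_j}(X_i)+\sum_j|\langle g_j,X_i\rangle|1_{I_j}(i).$$
By Cauchy–Schwarz, the empirical mean square of the second term is at most $mqL^2/n\le2rL^2$. Expanding the square of the first term bounds its empirical mean square by
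$$CL^2\Big(\max_jt_j+\gamma^{-1}\sum_jt_j^2+r\Big)\le CL^4r/\gamma^3.$$
Finally, $L^4r\le C\log^2(4md)\sqrt r$. ∎

We write this conclusion as $\|J_W-J\|_2\le\omega(r)\sqrt\mu$, where $\omega(r)=C\chi^{-11/2}r^{1/4}$. We fix $c_0$ so that $\omega(r_0)\le1/10$. Letting $n\to\infty$ with $W$ and $G$ fixed gives the population version:
$$\|\langle\phi_W-\phi,G\rangle\|_*\le\omega(r)\sqrt\mu\,\|G\|_F\le\omega(r)\|\Sigma^{1/2}G\|\qquad\text{if }\|H\|_F\le r.\tag7$$

## C Proofs of the convergence in phase I

### C.1 Proof of Proposition 2

We first analyze steps 2–4 for a fixed subspace.

**Lemma 4.** *Fix $V$ with $\|(I-P)W^\circ\|_2\le\gamma/2$. Under the hypotheses of Proposition 2, steps 2–4 return, with high probability and up to a permutation, $a=a^\circ$ and $\|W-PW^\circ\|_F\le\tau$.*

*Proof.* The $m\times m$ matrix $U=(Pu_1\cdots Pu_m)$ has columns of norm at most $1$, and $\sigma_m(U)\ge\gamma/2$. Put $c_j=a_j^\circ\|w_j^\circ\|$, $D=\operatorname{diag}(c_j)$ and $t=U^\top\theta$. Gaussian integration by parts and (4) give
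$$\mathbb E\hat A=UDU^\top,\qquad\mathbb E\hat\ell=\sum_jc_jPu_j,\qquad\mathbb E\nabla\hat g(\theta)=UD\arcsin(t),$$
where $\arcsin$ acts entrywise.

*Sampling error.* Let $b=m\Lambda$. With high probability, all three quantities are within $\iota=b^C(1+s)/\sqrt n$ of their means, uniformly over $\|\theta\|\le1/2$.

To see this, note that each coordinate of $\nabla\hat g$ is a bounded combination of two averages $\operatorname{avg}[Y_i\operatorname{sign}\langle p,(z_i,\zeta_i)\rangle]$ with $p\in\mathbb R^{m+1}$. Here $Y_i$ is $\tilde y_i$ times one Gaussian coordinate. By (T1) there are at most $n^{Cm}$ sign patterns. Let $n'$ be the batch size and $q=C\log(n/\delta)$. Symmetrization and Hoeffding's inequality bound the $L_q$ norm of the supremum of the deviations by
$$C\sqrt{(m\log n+q)/n'}\;\big\|\max_i|Y_i|\big\|_{L_q}\le b^C(1+s)/\sqrt n.$$
Markov's inequality gives the claim. The same argument without signs applies to the entries of $\hat A$ and $\hat\ell$.

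Taking $C_0$ large makes $\iota$ smaller than any prescribed power of $1/b$. In particular,
$$\|U^\top\hat A^{-1}\nabla\hat g(\theta)-\arcsin(t)\|_\infty\le\iota':=b^C\iota.$$

*Contraction.* On the sphere of radius $1/2$, the quantity $\bar t=\|t\|_\infty$ lies in $[t_0,1/2]$, where $t_0=\gamma/(4\sqrt m)$. Suppose that $|t_l|=\bar t$ and
$$\varrho:=\max_{j\ne l}|t_j|/\bar t\le1-\Delta,\qquad\Delta=\gamma/(100m^4).$$
The power series of $\arcsin$ gives $\arcsin(\varrho\bar t)\le\varrho\arcsin\bar t-\varrho(1-\varrho^2)\bar t^3/6$. Also $\bar t\le\arcsin\bar t\le\pi\bar t/3$. Normalization does not affect ratios, so after one step
$$\varrho^+\le\frac{\arcsin(\varrho\bar t)+\iota'}{\arcsin\bar t-\iota'}\le\Big(1-\frac{\Delta t_0^2}7\Big)\varrho+\frac{4\iota'}{t_0}.$$
Thus $\varrho\le1-\Delta$ persists with the same index $l$, and $\varrho\le b^C\iota$ after the prescribed number of steps.

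The final gradient is then within $b^C\iota$ of $c_l\arcsin(t_l)Pu_l$. Consequently
$$\Big\|\hat u-\operatorname{sign}(c_lt_l)\frac{Pu_l}{\|Pu_l\|}\Big\|\le b^C\iota,\qquad\operatorname{sign}\langle\theta,\hat u\rangle=a_l^\circ.\tag8$$
This accuracy does not depend on the errors made for earlier neurons.

*Random start.* Suppose that the earlier $\hat u$'s satisfy (8) for distinct indices, which we call found. Let $Q$ project, within $V$, onto the orthogonal complement of the found $Pu_l$. Let $\hat Q$ be the corresponding projection for the $\hat u$'s. Then $\|\hat Q-Q\|_2\le b^C\iota$, and the start is proportional to $\hat Qg$ with $g\sim N(0,I_m)$.

For indices $l\neq l'$ not yet found, the at most $m^2$ vectors $QPu_l$ and $QP(u_l\pm u_{l'})$ have norm at least $\gamma/2$. With probability at least $1-1/(4m)$, their inner products with $g$ all exceed $\gamma/(16m^3)$ in absolute value, and $\|g\|\le3m$.

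On this event, the largest entry of $|U^\top Qg|$ is at a new index and exceeds all others by $\gamma/(16m^3)$. Half of this gap survives when $Q$ is replaced by $\hat Q$. So the start has $\varrho\le1-\Delta$, with a new leading index.

*Conclusion.* With probability at least $3/4$, step 3 finds all $m$ indices. The linear system then gives $\|b_j\hat u_j-c_lPu_l\|\le b^C\iota$ for the index $l$ matched to $j$. Such a run has the correct signs and is within $\tau/3$ of $(a^\circ,PW^\circ)$.

With high probability, more than half of the runs succeed. Each successful run then has median distance at most $2\tau/3$. So the selected run is within $2\tau/3$ of a majority of the runs, and hence of a successful one. ∎

*Proof of Proposition 2.* Put $N=n/(md(1+s^2))$. Define $\varepsilon_0=\gamma/2$ and $\varepsilon_{k+1}=(\varepsilon_k+3\tau)/2$. We show by induction that after round $k\ge1$ we have $a=a^\circ$ and $\|H\|_2\le\varepsilon_k$, up to a permutation. By Lemma 1(b), this implies
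$$\operatorname{sd}(f-f^\circ)\le C\chi^{-2}\sqrt m\,\varepsilon_k.\tag9$$
Inequality (9) also holds for $k=0$, since $f^\circ$ is $\sqrt m$-Lipschitz.

Condition on the first $k$ rounds, and let $\tilde r=r_i-\mathbb Er_i$. The function $f-f^\circ$ is $3\sqrt m$-Lipschitz. Gaussian concentration therefore gives, for $q\ge2$,
$$\|\tilde r\|_{L_2}\le\operatorname{sd}(f-f^\circ)+s,\qquad\|\tilde r\|_{L_q}\le Cq(\sqrt m+Ks).$$

The matrix $Y=\tilde r(zz^\top-I)$ satisfies $\sqrt{2\pi}\,\mathbb EY=M(f^\circ)-M(f)$. Take $q=C\log(n/\delta)$. For a unit vector $u$, split $\mathbb E\|Yu\|^2$ according to whether $\|(zz^\top-I)u\|^2\le Cdq^2$. This event fails with probability at most $n^{-4}$, so Hölder's inequality gives
$$\|\mathbb EY^2\|_2\le Cdq^2\|\tilde r\|_{L_2}^2+Cd\|\tilde r\|_{L_4}^2/n.$$

We apply (T6) and Markov's inequality. Replacing $\mathbb Er_i$ by $\bar r$ adds an error $|\bar r-\mathbb Er_i|\,\|\operatorname{avg}(z_iz_i^\top-I)\|_2$. Its second factor is at most $1$ by (T4), and its first is bounded by the scalar case of (T6). Altogether, with high probability,
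$$\|\hat M-M(f^\circ)\|_2\le\Lambda^C\Big[(\operatorname{sd}(f-f^\circ)+s)\sqrt{\tfrac dn}+(\sqrt m+s)\tfrac dn\Big]\le\frac{\Lambda^C}{\sqrt N}\big(\varepsilon_k+m^{-1/2}\big).$$

The matrix $M(f^\circ)=W^\circ\operatorname{diag}(a_j^\circ/\|w_j^\circ\|)W^{\circ\top}$ has rank $m$. Hence $\|(I-P)\hat M\|_2\le\|\hat M-M(f^\circ)\|_2$, and
$$\|(I-P)W^\circ\|_2\le\frac1\gamma\|(I-P)M(f^\circ)\|_2\le\frac2\gamma\|\hat M-M(f^\circ)\|_2\le\frac{\varepsilon_k+\tau}2.$$
The last step uses $N\ge\Lambda^{C_0}$.

The second batch is independent of $V$, so Lemma 4 gives $\|H\|_2\le\varepsilon_{k+1}$. After the last round, $\|H\|_F\le\sqrt m(1/n+3\tau)\le r_0$.

Besides the gradient evaluations, the algorithm only solves eigenvalue problems, linear systems and assignment problems. This gives the running time. ∎

### C.2 Proof of Proposition 3

We follow the Gibbs-measure strategy of [18], working directly with the non-smooth empirical loss. Let $F(\Theta)=\hat{\mathcal R}(\bar\Theta)$, $p=m(d+1)$ and $\varepsilon_F=\varepsilon_*^2/(32d)$. Choose $\Theta^\circ\in[-3/2,3/2]^p$ with $\bar\Theta^\circ=(a^\circ,W^\circ)$.

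**Small training loss implies closeness.** Suppose that $F(\Theta)\le F(\Theta^\circ)+\varepsilon_F$. Put $g=f_{\bar a,\bar W}-f^\circ$ and $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$. With $\nu$ from Lemma 5 in Appendix E,
$$d\varepsilon_F\ge\tfrac12\|g\|_n^2-\nu\|g\|_n\ge\tfrac14\|g\|_n^2-\nu^2.$$

For a fixed activation pattern, the values of $g$ are affine in $(\bar a_j\bar w_j)_j$. By (T1), the sets $\{|g|>t\}$ therefore cut at most $n^{Cmd}$ subsets from $2n$ points.

Apply (T2) to these sets and integrate against $2t\,dt$ up to $Cm\sqrt{d\log n}$. Since $g(X)$ has sub-Gaussian norm at most $Cm\sqrt d$, the rest of the integral is at most $1/n$. With high probability, for all such $\Theta$,
$$\|g\|_*^2\le2\|g\|_n^2+Cm^3d^2\log^2(n/\delta)/n\le\varepsilon_*^2.$$
By Lemma 2, the rescaled student is close.

**The Gibbs measure has small training loss.** By (T3), $n^{-1}\sum_i\xi_i^2\le2v^2$ with high probability. Condition on such data. The clipping map is bounded and has bounded first and second derivatives. So, for $B=(2md(1+v))^C$, we have $0\le F\le B$ and $\|\nabla F\|\le B$. Cauchy–Schwarz also gives
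$$\|\nabla F(\Theta)-\nabla F(\Theta')\|^2\le B\|\Theta-\Theta'\|^2+\frac Bn\sum_{i,j}1\big\{|\langle\bar w_j,x_i\rangle|\le C\|\Theta-\Theta'\|\big\}.\tag{10}$$

Let $\pi_0=N(0,I_p)$ and $\pi_\beta\propto e^{-\beta F}\pi_0$. Consider the cube of half-side $b=\varepsilon_F/(2B\sqrt p)$ around $\Theta^\circ$. On it $F\le F(\Theta^\circ)+\varepsilon_F/2$, and its $\pi_0$-measure is at least $(cb)^p$. Hence
$$\pi_\beta\big(F>F(\Theta^\circ)+\varepsilon_F\big)\le e^{-\beta\varepsilon_F/2}(cb)^{-p}\le\delta/4$$
for $\beta=C\varepsilon_F^{-1}(p\log(1/b)+\log(1/\delta))$.

**The iterates approach the Gibbs measure.** Put $A=e^{2\beta B}$, $h=(\delta/A)^C$, $\lambda=1/(2\beta)$ and $\eta^{(1)}=\beta h$. Run $t_*/h$ iterations, where $t_*$ is the first multiple of $h$ above $A\log(8A/\delta)$.

Let $F_\varsigma$ be the convolution of $F$ with $N(0,\varsigma^2I)$, and consider
$$d\Xi_t=-(\beta\nabla F_\varsigma(\Xi_t)+\Xi_t)\,dt+\sqrt2\,d\mathcal B_t,\qquad\Xi_0\sim\pi_0,$$
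where $\mathcal B$ is a Brownian motion. The invariant law has density between $A^{-1/2}$ and $A^{1/2}$ relative to $\pi_0$. Therefore every marginal of $\Xi$ is at most $A\pi_0$.

By the Holley–Stroock perturbation principle [12], the invariant law has Poincaré constant at most $A$. So the law of $\Xi_{t_*}$ is within $\sqrt Ae^{-t_*/A}\le\delta/8$ of it in total variation. The invariant law converges to $\pi_\beta$ as $\varsigma\to0$.

Write $t_-=h\lfloor t/h\rfloor$. All drifts have linear growth, so Girsanov's theorem applies. It bounds the Kullback–Leibler divergence of the law of $\Xi_{t_*}$ relative to that of the last iterate by
$$\frac14\int_0^{t_*}\mathbb E\big\|\beta\nabla F_\varsigma(\Xi_t)+\Xi_t-\beta\nabla F(\Xi_{t_-})-\Xi_{t_-}\big\|^2dt.\tag{11}$$
The marginal bound gives $\mathbb E\|\Xi_t-\Xi_{t_-}\|^2\le A^Ch$. It also shows that replacing $\nabla F_\varsigma$ by $\nabla F$ changes (11) by $o(1)$ as $\varsigma\to0$, because $\nabla F_\varsigma\to\nabla F$ boundedly and almost everywhere.

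It remains to control the indicators in (10). The density of a clipped standard Gaussian, at the image of $z$, is
$$\frac{e^{-z^2/2}\cosh^2(z^2/4)}{\sqrt{2\pi}\,|z|}\le\frac1{|z|}.$$
Splitting at $|z|=\sqrt l$ shows that an interval of length $l$ has probability at most $2\sqrt l$. Some coordinate of $x_i$ has absolute value at least $d^{-1/2}$, so
$$\pi_0\big(|\langle\bar w_j,x_i\rangle|\le h^{1/3}\big)\le Cd^{1/4}h^{1/6}.$$
Markov's inequality gives $\Pr(C\|\Xi_t-\Xi_{t_-}\|>h^{1/3})\le A^Ch^{1/3}$.

Hence (11) is at most $A^Ct_*h^{1/6}+o(1)$. This is below $\delta^2/64$ once the exponent in the definition of $h$ is large. By Pinsker's inequality, the last iterate is within $\delta/4$ of $\pi_\beta$ in total variation. Combining the three parts proves the proposition. ∎

## D Proofs of Proposition 4 and Theorem 2

*Proof of Proposition 4.* Put $\eta=1/(10m)$ and $\bar J=\int_0^1J_{W^\circ+tH}\,dt$. Phase II reads
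$$H^+=H-\eta G,\qquad G=J_W^\top(\bar JH-\mathbf e).$$

By Lemma 1(a), $\|\Sigma^{-1/2}\phi(X)\|^2\le md/\mu$. So (T5) and (T4) give, with high probability,
$$\mu I\preceq(1-\epsilon)\Sigma\preceq J^\top J\preceq(1+\epsilon)\Sigma,\qquad\sup_W\|J_W\|_2^2\le m\Big\|\frac1n\sum_iX_iX_i^\top\Big\|_2\le2m.\tag{12}$$

Choose $r_1=\Lambda^{-C}\le r_0$ such that $\omega_1=\omega(r_1)\le c\epsilon K^{-2}\log^{-2}(n/\delta)$. We work on the intersection of (12), the event of Lemma 5, and the events of Lemma 3 for $r_0$ and $r_1$. None of these events depends on the initial student. The sample size ensures $12\nu^2/\mu\le r_1^2$ and $r_1\ge1/n$.

**Step 1: reaching the small ball.** Let $\|H\|_F\le r_0$ and $A=\|JH\|\ge\sqrt\mu\|H\|_F$. Both $J_WH$ and $\bar JH$ are within $A/10$ of $JH$. Also $J_W^\top\mathbf e=J_W^\top\Pi_W\mathbf e$, with $\Pi_W$ as in Lemma 5. Therefore
$$\langle G,H\rangle\ge\tfrac34A^2-1.1\nu A\ge\tfrac12A^2-\tfrac54\nu^2,\qquad\|G\|^2\le2m(1.1A+\nu)^2\le5mA^2+4m\nu^2.$$
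It follows that
$$\|H^+\|_F^2\le(1-\eta\mu/2)\|H\|_F^2+3\eta\nu^2.$$
So the iterates never leave the ball of radius $r_0$. From step $k_1=\lceil Cm\mu^{-1}\log n\rceil$ on, they stay in the ball of radius $r_1$.

**Step 2: tracking linear least squares.** In this step we count iterations from $k_1$. Let $S=J^\top J$, let $\Pi$ project onto the column space of $J$, and let $H^*=S^{-1}J^\top\mathbf e$. Then $JH^*=\Pi\mathbf e$, and $G=S(H-H^*)+J^\top p$ with
$$p=(\bar J-J)H+JS^{-1}(J_W-J)^\top(\bar JH-\Pi_W\mathbf e).$$
Put $B_k=\|JH_k-\Pi\mathbf e\|$. Since $\|JS^{-1}\|_2\le\mu^{-1/2}$,
$$\|p_k\|\le\omega_1(2.1\|JH_k\|+\nu)\le4\omega_1(B_k+\nu).$$

Let $\kappa=\eta\mu/4$. The spectrum of $\eta S$ lies in $[4\kappa,1]$, so
$$\|\eta J(I-\eta S)^iJ^\top\|_2\le\max_{4\kappa\le t\le1}te^{-ti}\le\frac{2e^{-2\kappa i}}{i+1}.$$
Unrolling the recursion for $H_k-H^*$ gives
$$B_k\le e^{-4\kappa k}B_0+4\omega_1\sum_{i<k}\frac{2e^{-2\kappa i}}{i+1}(B_{k-1-i}+\nu).$$

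Let $\Gamma=\sum_{i\ge0}2e^{-\kappa(i-1)}/(i+1)\le C\log n$, so that $8\Gamma\omega_1\le1$. We claim that $B_k\le2e^{-\kappa k}B_0+8\Gamma\omega_1\nu$. Indeed, if this holds before step $k$, the last term of the display is at most $4\omega_1\Gamma(2e^{-\kappa k}B_0+2\nu)$, which closes the induction.

We have $B_0\le n$. Returning to the original count of iterations, we obtain, for $k\ge C_0m\chi^{-8}\log n$,
$$\|JH_k-\Pi\mathbf e\|\le\epsilon s\sqrt{md/n}+e^{-c\chi^8k/m}.$$

**Step 3: the excess risk.** By (7), $\|f_W-f^\circ\|_*$ is within a factor $1\pm\omega_1$ of $\|\Sigma^{1/2}H\|$. By (12), the latter is within a factor $1\pm\epsilon$ of $\|JH\|$. Put $Q=\|\Pi\xi\|/\sqrt n$. Dividing by $\sqrt d$, and running the argument with $c\epsilon$ in place of $\epsilon$, gives
$$\big|\,\|\hat f_k-f^\circ\|_{L_2(P_X)}-Q\,\big|\le\frac\epsilon{10}\Big(Q+v\sqrt{md/n}\Big)+e^{-c\chi^8k/m}.\tag{13}$$

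The projection $\Pi$ depends only on the inputs, and it has rank $md$ under (12). By (T3),
$$\big|Q-v\sqrt{md/n}\big|\le CK^2v\sqrt{\log(1/\delta)/n},$$
except with probability $\delta/2$. This proves (2). ∎

*Proof of Theorem 2.* Apply Proposition 2 or 3, and then Proposition 4, each with $\delta/2$, enlarging $C_0$ if necessary. Proposition 4 is uniform over close students, so the two phases may share data. This gives the first assertion.

For (3), note that $|f^\circ|\le m$ on the sphere. Truncation therefore does not increase the error, and it bounds the excess risk by $4m^2$. The failure event contributes at most $4m^2\delta$.

On its complement, (13) holds with last term at most $\delta/n$. Since $\Pi$ always has rank at most $md$, we have $\mathbb EQ^2\le v^2md/n$. By Minkowski's inequality, the complement contributes at most
$$\Big((1+\epsilon/5)v\sqrt{md/n}+\delta/n\Big)^2\le(1+\epsilon)v^2md/n+\delta.\qquad∎$$

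## E Auxiliary lemmas

We use the following published results.

**(T1) Sauer's lemma** [23]. Homogeneous half-spaces in $\mathbb R^p$ cut at most $(n+1)^p$ subsets from $n$ points.

**(T2) Relative deviations** [6, Theorem 5.1]. Suppose that a class of sets cuts at most $N$ subsets from any $2n$ points. Let $\mathbb P_n$ be the empirical measure of $n$ i.i.d. draws from $\mathbb P$. With probability at least $1-\delta$, every set $A$ in the class satisfies $\mathbb P_n(A)\le2\mathbb P(A)+C\log(2N/\delta)/n$. The same holds with $\mathbb P$ and $\mathbb P_n$ exchanged.

**(T3) Projected noise** [19, Theorem 2.1]. For a fixed orthogonal projection $\Pi$ of rank $p$, we have $\big|\|\Pi\xi\|-v\sqrt p\big|\le CK^2vt$ with probability at least $1-2e^{-t^2}$.

**(T4) Singular values** [23, Theorem 4.6.1]. Let $A$ have $q$ independent rows distributed as $X$ or as $Z$. With probability at least $1-2e^{-t^2}$, all unit vectors $u$ satisfy $\big|\|Au\|-\sqrt q\big|\le C(\sqrt d+t)$.

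**(T5) Matrix Chernoff bound** [22]. Consider $n$ i.i.d. vectors in $\mathbb R^p$ with second moment $I$ and squared norm at most $B$. Their sample second moment is within $\epsilon$ of $I$ in operator norm with probability at least $1-2pe^{-n\epsilon^2/(3B)}$.

**(T6) Matrix moment inequality** ([8, Theorem A.1], after symmetrization). For i.i.d. symmetric $d\times d$ matrices $Y_i$ and $q\ge2\log(3d)$,
$$\Big(\mathbb E\Big\|\frac1n\sum_iY_i-\mathbb EY_1\Big\|_2^q\Big)^{1/q}\le C\sqrt{\frac{q\|\mathbb EY_1^2\|_2}n}+\frac{Cq}n\Big(\mathbb E\max_i\|Y_i\|_2^q\Big)^{1/q}.$$

**(T7) Van Trees inequality** [11]. Let the likelihood, a vector-valued target $\psi$, and a prior density $p$ on a cube be absolutely continuous in each coordinate of $\vartheta$. Suppose that $p$ vanishes on the boundary, that the score has mean zero, and that the Fisher information $I_n$ and the Jacobian of $\psi$ are bounded. Then every estimator $\hat\psi$ satisfies
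$$\mathbb E\|\hat\psi-\psi(\vartheta)\|^2\ge\frac{(\mathbb E\operatorname{div}\psi)^2}{\mathbb E\operatorname{tr}I_n(\vartheta)+\mathbb E\|\nabla\log p\|^2}.$$

**Lemma 5.** *Let $\Pi_W$ project onto the sum of the column spaces of $J_W$ and $J$. With high probability,*
$$\sup_W\|\Pi_W\mathbf e\|\le\nu:=CK^2s\sqrt{md\log(n/\delta)/n}.$$
*The range of $\Pi_W$ contains $\big((f_{a,W}-f^\circ)(X_i)\big)_{i\le n}$ for every $a\in\mathbb R^m$.*

*Proof.* The projection $\Pi_W$ has rank at most $2md$ and depends on $W$ only through its activation pattern. By (T1) there are at most $(n+1)^{md}$ patterns. Condition on the inputs, apply (T3), and take a union bound. The last claim follows from $\sigma(t)=t\,1\{t>0\}$. ∎
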